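\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}[1]{\mathrm{e}^{#1}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\osc}{osc}

\title{Invisible bathymetries with finitely many small steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether one incident plane wave distinguishes a flat bottom from every other bathymetry of bounded variation, in the long-wave model $\Div((1+q)\nabla\psi)+k^2\psi=0$. The answer depends on whether steps are allowed. We construct nonzero perturbations $q$, constant on finitely many polygons and with arbitrarily small amplitude and total variation, which at every frequency produce no scattered wave and leave the wave height unchanged at every point. The least number of polygons needed at amplitude $\mu$ lies between two powers of $1/\mu$, and $38$ polygons suffice at large amplitude. In contrast, an invisible $q$ vanishes if it has bounded variation and no jumps, or if it belongs to $H^{1/2}$. The exponent $1/2$ is optimal.
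\end{abstract}

\maketitle

\section{Introduction}

Reconstructing a bathymetry from surface waves presupposes that the bottom leaves a trace on them. Cocquet, Riffo and Salomon \cite{CRS} treat this reconstruction as an optimization problem constrained by a Helmholtz equation, where the depth enters the principal part only and a single plane wave is sent in. In order to allow for steps, they work with bathymetries of bounded variation, which are piecewise constant in their computations. This setting raises a basic question: is the flat bottom, at least, distinguishable from all other admissible bathymetries?

For smooth media, such questions belong to fixed angle inverse scattering. One plane wave at all frequencies determines a sound speed that is close to a constant in a smooth norm \cite{MPS}, and Oksanen, Rakesh and Salo \cite{ORS} proved that it distinguishes any smooth sound speed from a constant one. Singularities usually make a medium easier to detect. Under suitable non-degeneracy assumptions, corners scatter \cite{BPS}, also for operators in divergence form \cite{CX,CVX} and for corners split between two materials \cite{RX}; see the survey \cite{CV}.

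The examples of invisibility that we know of for lossless media are of two kinds. Some hold at particular frequencies or for finitely many waves, like the non-reflecting bottoms of \cite{CNT} and the polygonal media of \cite{CVX,CHLX,Corner}. Those that hold at all frequencies use anisotropic materials \cite{CVX,CHLX}. A bathymetry offers much less freedom, since it is isotropic and does not affect the lower order term.

In this paper, we show that finitely many straight steps can nevertheless form a bathymetry that is exactly invisible from one direction at all frequencies, and that these steps can be arbitrarily low (Theorem \ref{thm:main}). The flat bottom is thus not even locally identifiable among piecewise constant bathymetries. Two converse results show that the construction is close to the limits of what is possible. Local identifiability returns once the number of polygons is bounded (Theorem \ref{thm:lower}), and global identifiability returns as soon as the bathymetry is slightly more regular than a step (Theorem \ref{thm:rigid}).

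The starting point is classical: a step met at the Brewster angle does not reflect. The difficulty is that the steps of a bounded structure have endpoints, which normally diffract. We find junctions that do not diffract, and assemble them along a self-stressed framework in the sense of Maxwell \cite{Maxwell}.

Invisibility turns out to be equivalent to a nonlinear equation for the phase. This is the $0$-Laplace equation known from hybrid imaging \cite{ABCTF,Bal}, and it is also a differential inclusion of the type met in solid phase transitions. With two depths it is the two-well problem, for which convex integration gives infinitely fine solutions \cite{MS}, whereas solutions of bounded variation are locally laminates \cite{DM}. Solutions with finitely many pieces are known for rotationally symmetric families of wells \cite{CKZ,CDRZZ}. Our wells are all diagonal, so these constructions do not apply. For the rigidity theorem, we combine the estimate of Friesecke, James and M\"uller \cite{FJM} with the commutator argument of Constantin, E and Titi \cite{CET}.

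Section \ref{sec:problem} describes the problem and derives the phase equation. Section \ref{sec:networks} shows how to turn a framework into a bathymetry. In Section \ref{sec:existence} we prove the existence theorem and bound the number of polygons. Bathymetries without jumps are studied in Section \ref{sec:rigid}, and Section \ref{sec:examples} gives two examples.

\section{Description of the invisibility problem}\label{sec:problem}

\subsection{Helmholtz formulation}
Let $\Omega\subset\R^2$ be a bounded, simply connected Lipschitz domain with outward normal $\hat n$. A \emph{bathymetry} is a real function $q\in L^\infty(\R^2)$, compactly supported in $\Omega$, such that the relative depth $a:=1+q$ is bounded below by a positive constant. Fix a unit vector $d$. For $k>0$ and $\psi_0(x)=\e{\ii kx\cdot d}$, the total wave solves
\begin{equation}\label{eq:helm}
\left\{\begin{aligned}
\Div(a\nabla\psi_{tot})+k^2\psi_{tot}&=0&&\text{in }\Omega,\\
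\nabla(\psi_{tot}-\psi_0)\cdot\hat n-\ii k(\psi_{tot}-\psi_0)&=0&&\text{on }\partial\Omega.
\end{aligned}\right.
\end{equation}
This problem has a unique weak solution in $H^1(\Omega)$, see \cite{GS} and \cite[Section 3.1]{CRS}. The admissible sets of \cite{CRS} are
\[
U_{\Lambda,\kappa}=\{q\in BV(\Omega)\ |\ \alpha-1\le q\le\Lambda,\ |Dq|(\Omega)\le\kappa\},\qquad \alpha>0 .
\]
We call $q$ \emph{invisible} if $\psi_{tot}=\psi_0$ on $\partial\Omega$ for every $k>0$. We call it \emph{polygonal with $N$ cells} if it is constant on each of $N$ convex polygons with disjoint interiors, and zero elsewhere.

\subsection{Reduction to a phase equation}
An eikonal equation is central in the smooth setting of \cite{ORS}, where it arises from geometric optics. For bounded coefficients we obtain it from low frequencies instead.

\begin{theorem}\label{thm:equiv}
For a bathymetry $q$, the following are equivalent:
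\begin{itemize}
\item[(i)] $q$ is invisible;
\item[(ii)] $\psi_{tot}=\psi_0$ on $\partial\Omega$ for infinitely many $k$ in a bounded interval;
\item[(iii)] $|\psi_{tot}|=1$ in $\Omega$ for one $k>0$;
\item[(iv)] there is a real Lipschitz function $\theta$, equal to $x\cdot d$ outside $\Omega$, such that
\begin{equation}\label{eq:phase}
\Div(a\nabla\theta)=0,\qquad a|\nabla\theta|^2=1\qquad\text{in }\R^2 .
\end{equation}
\end{itemize}
In this case $\psi_{tot}=\e{\ii k\theta}$ for every $k>0$.
\end{theorem}

\begin{proof}
Under (iv), $\e{\ii k\theta}$ solves the Helmholtz equation in $\R^2$, is smooth near $\partial\Omega$ and equals $\psi_0$ outside $\Omega$. It therefore solves \eqref{eq:helm}, which gives (i), (iii) and the last claim. Clearly (i) implies (ii).

Assume (iii) and write $\psi=\psi_{tot}$. The field $P=\overline\psi\nabla\psi/(\ii k)$ is real and $\nabla\psi=\ii k\psi P$, so that
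$\ii k\curl P=\partial_1\overline\psi\,\partial_2\psi-\partial_2\overline\psi\,\partial_1\psi=0$.
Testing \eqref{eq:helm} with $\overline\psi\chi$, for real $\chi\in C_c^\infty(\Omega)$, and separating real and imaginary parts gives $a|P|^2=1$ and $\Div(aP)=0$. Where $a$ is constant, $P$ is thus harmonic and $2|\nabla P|^2=\Delta|P|^2=0$. Hence
\begin{equation}\label{eq:const}
P\text{ is constant on every connected open set where $a$ is constant.}
\end{equation}
Since $\partial\Omega$ is connected, $\psi=c\,\e{\ii kx\cdot d'}$ near $\partial\Omega$ with $|c|=|d'|=1$. The boundary condition reads $(1-d'\cdot\hat n)\psi=(1-d\cdot\hat n)\psi_0$. Taking moduli gives $(d-d')\cdot\hat n=0$ a.e., so $d'=d$ and then $c=1$. Extended by $d$, the field $P$ is curl-free in $\R^2$, and its potential satisfies (iv).

Assume (ii) and let $\mathcal L=\Div(a\nabla\,\cdot\,)$. For $k\in\C$, let $u_k\in H^1_{loc}(\R^2)$ solve $\mathcal Lu_k+k^2u_k=0$ in $\Omega$ with $u_k=\e{\ii kx\cdot d}$ outside $\Omega$. By the analytic Fredholm theorem, $u_k$ is meromorphic in $k$ and holomorphic at $0$. For $\chi\in C_c^\infty(\R^2)$, the meromorphic function $\int(a\nabla u_k\cdot\nabla\chi-k^2u_k\chi)$ has infinitely many zeros in a bounded set, so it vanishes. Expanding $u_k=\sum_{n\geq0}(\ii k)^nw_n$, we obtain real functions with
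\[
w_0=1,\quad \mathcal Lw_1=0,\quad \mathcal Lw_{n+2}=w_n\ \text{ in }\R^2,\qquad w_n=\frac{(x\cdot d)^n}{n!}\ \text{ outside }\Omega.
\]
Put $\theta=w_1$, which is bounded in $\Omega$ by the maximum principle, and $g=a|\nabla\theta|^2$. The fields
\[
2a\nabla w_4,\qquad a(\theta\nabla w_3-w_3\nabla\theta),\qquad \tfrac13a\theta^3\nabla\theta
\]
coincide outside $\Omega$, and their divergences are $2w_2$, $\theta^2$ and $\theta^2g$. Therefore
\[
2\int_\Omega w_2=\int_\Omega\theta^2=\int_\Omega\theta^2g .
\]
The function $f=w_2-\theta^2/2$ vanishes outside $\Omega$ and satisfies $\mathcal Lf=1-g$. It follows that
\[
\int_\Omega a|\nabla f|^2=\int_\Omega a\nabla w_2\cdot\nabla f-\frac12\int_\Omega a\nabla f\cdot\nabla(\theta^2)
=-\int_\Omega f+\frac12\int_\Omega(1-g)\theta^2=0 .
\]
Thus $f=0$ and $g=1$, which is (iv).
\end{proof}

\begin{rem}\label{rem:sign}
The wave $\e{\ii k\theta}$ also solves the scattering problem in the whole plane, so invisibility is not an effect of the absorbing boundary condition. Moreover, $\int_\Omega\nabla\theta=\int_\Omega a\nabla\theta=|\Omega|d$ shows that $a^{1/2}$ and $a^{-1/2}$ both have mean at least $1$. A nonzero invisible $q$ must therefore change sign.
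\end{rem}

From now on we identify $\R^2$ with $\C$, write $x\times y=\operatorname{Im}(\overline xy)$ and choose the axes so that $d=\e{-\ii\pi/4}$. In terms of the flux $\zeta=a\nabla\theta$, we have $a=|\zeta|^2$ and $\nabla\theta=1/\overline\zeta$, and \eqref{eq:phase} becomes
\begin{equation}\label{eq:zeta}
\Div\zeta=0,\qquad\curl(1/\overline\zeta)=0 .
\end{equation}
With any solution we associate, up to additive constants, a stream function $v$ and two maps:
\begin{equation}\label{eq:Phi}
\nabla v=\ii\zeta,\qquad \Phi=(\theta+\ii v)d,\qquad b(x)=\Phi(x)-x .
\end{equation}
The vectors $a^{1/2}\nabla\theta$ and $a^{-1/2}\nabla v$ form a positively oriented orthonormal basis. In particular $\det D\Phi=1$. Also, $Db=0$ where $\zeta=d$.

\section{Construction of bathymetries from networks of strips}\label{sec:networks}

A \emph{pattern} is a nowhere vanishing solution of \eqref{eq:zeta} in $\R^2$ that is constant on each region of a finite polygonal partition. For such a field, \eqref{eq:zeta} says that across each edge the jump of $\zeta$ is tangential and the jump of $1/\overline\zeta$ is normal. If a pattern equals $d$ outside a disc compactly contained in $\Omega$, then $q=|\zeta|^2-1$ is polygonal, and it is invisible by Theorem \ref{thm:equiv}.

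\subsection{Steps and strips}
For an angle $\phi\notin\frac\pi4\Z$, define the $\pi$-periodic functions
\[
B(\phi)=\tan(\phi+\tfrac\pi4)\,\e{2\ii\phi},\qquad\lambda(\phi)=2\tan2\phi .
\]
Every such direction is that of $1+\ii t$ or of $\ii(1+\ii t)$, with $0<|t|<1$. We denote these two directions by $H_t$ and $V_t$, and call $t$ their \emph{tilt}. Then
\begin{equation}\label{eq:tilt}
B(H_t)=\frac{1+t}{1-t}\,\frac{1+\ii t}{1-\ii t},\qquad
B(V_t)=\frac{1-t}{1+t}\,\frac{1+\ii t}{1-\ii t},\qquad
\lambda=\frac{4t}{1-t^2}.
\end{equation}
The next lemma is Brewster's law in this notation.

\begin{lemma}\label{lem:step}
Let $e=\e{\ii\phi}$ and $Z\in\C\setminus\{0\}$. The values $dZ$ and $dZB(\phi)$ satisfy the jump conditions across any line parallel to $Ze$. Where $\zeta=dB(\phi)$, one has $Db\,h=\lambda(\phi)(e\times h)e$ for all $h\in\R^2$.
\end{lemma}

\begin{proof}
With $\gamma=\phi+\pi/4$, we have $d=e(\cos\gamma-\ii\sin\gamma)$, $dB=e\tan\gamma\,(\sin\gamma-\ii\cos\gamma)$ and $\lambda=\tan\gamma-\cot\gamma$. Hence
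\[
dB-d=\lambda\sin\gamma\;e,\qquad 1/\overline{dB}-d=\lambda\cos\gamma\;\ii e .
\]
Multiplying by $Z$ and $1/\overline Z$ respectively gives the first claim. By \eqref{eq:Phi}, $Db\,h=\lambda d\e{\ii\gamma}(e\times h)$, and $d\e{\ii\gamma}=e$.
\end{proof}

A strip of direction $e=\e{\ii\phi}$ and width $w$, carrying the value $dB(\phi)$, is thus compatible with the value $d$ on both sides. When it is crossed from right to left, $b$ increases by
\begin{equation}\label{eq:force}
p=\lambda(\phi)\,w\,e .
\end{equation}
We call $p$ the \emph{force} of the oriented strip. Its sign relative to $e$ is the sign of the tilt.

\subsection{Junctions and crossings}
A \emph{node} is a pattern of the following form. It is constant on a convex polygon, its \emph{core}. From the $j$-th side issues a half-strip in an outward direction $e_j=\e{\ii\phi_j}$, on which $\zeta=dB(\phi_j)$. The half-strips have disjoint interiors, the $e_j$ are distinct, and $\zeta=d$ elsewhere. Nodes satisfy a balance of forces and of moments.

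\begin{lemma}\label{lem:balance}
In a node, let $p_j$ be the force of the $j$-th half-strip, $y_j$ a point of its midline, and $b_j^R$, $b_j^L$ the values of $b$ on its right and on its left. Then
\[
\sum_jp_j=0,\qquad 2\sum_jy_j\times p_j+\sum_jb_j^R\times b_j^L=0 .
\]
\end{lemma}

\begin{proof}
We integrate along a large circle. The first identity is $\oint\mathrm db=0$. Since $\det D\Phi=1$, Stokes' formula and an integration by parts give
\[
0=\oint(\Phi\times \mathrm d\Phi-x\times \mathrm dx)=\oint(2x\times \mathrm db+b\times \mathrm db).
\]
By Lemma \ref{lem:step}, the $j$-th half-strip contributes $2y_j\times p_j+b_j^R\times b_j^L$.
\end{proof}

We say that three pairwise non-parallel directions form a \emph{junction} if they are those of a node with triangular core, on which $\zeta=dB(\phi)B(\phi')$ for two of the three directions $\phi,\phi'$.

\begin{lemma}\label{lem:nodes}
\begin{itemize}
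\item[(a)] Let $\phi_1\pm\phi_2\notin\pi\Z$ and $w_1,w_2>0$. There is a node with four half-strips, of directions $\pm\e{\ii\phi_j}$ and widths $w_j$, whose core carries $dB(\phi_1)B(\phi_2)$.
\item[(b)] Let $s,u,t,\nu\in(-1,1)\setminus\{0\}$ satisfy
\begin{equation}\label{eq:J}
\nu=sut,\qquad(s+u)(1-sut^2)=t(1-s^2u^2).
\end{equation}
If $s(s-t)>0$, then $(H_s,H_t,V_\nu)$ is a junction. If $su<0$, then $(H_s,H_u,V_\nu)$ is a junction. The same holds with $H$ and $V$ exchanged.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose $\phi+\phi'\equiv\sigma$ modulo $\pi$, with $\sigma\in(0,\pi)$. By Lemma \ref{lem:step} with $Z=B(\phi)$, a core carrying $dB(\phi)B(\phi')$ is compatible with a half-strip carrying $dB(\phi)$ across a side of direction $\phi+\sigma$.

Take a triangle or a parallelogram whose sides have such directions $\phi_j+\sigma_j$. Let $\tau_j$ be their counterclockwise unit tangents, and put $e_j=\e{-\ii\sigma_j}\tau_j$. This vector points outwards and has direction $\phi_j$ modulo $\pi$. At the vertex between sides $j$ and $j+1$, of interior angle $A_j$, the two half-strips have angles $\pi-\sigma_j$ and $\sigma_{j+1}$. They lie in disjoint sectors as soon as
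\begin{equation}\label{eq:gap}
\pi-A_j+\sigma_j-\sigma_{j+1}>0 .
\end{equation}
Half-strips on opposite sides of a parallelogram lie in disjoint half-planes. So we obtain a node whenever \eqref{eq:gap} holds at every vertex.

For (a), take $\sigma\equiv\phi_1+\phi_2$ and a parallelogram with sides of directions $\phi_j+\sigma$ and lengths $w_j/\sin\sigma$. All the $\sigma_j$ are equal, so \eqref{eq:gap} holds.

For (b), Equations \eqref{eq:J} give
\[
\frac{s+u}{1+su}=\frac{t-\nu}{1-t\nu},\qquad\frac{s+u}{1-su}=\frac{t+\nu}{1-t\nu}.
\]
By \eqref{eq:tilt} and the addition formulas for $\tanh$ and $\tan$, we deduce
\begin{gather*}
B(H_s)B(H_u)=B(H_t)B(V_\nu)=:Z,\\
\arctan s+\arctan u=\arctan t+\arctan\nu=:\Sigma .
\end{gather*}
Note that $|\nu|<\min(|s|,|u|,|t|)$, so $0<|\Sigma|<\pi/2$. A core carrying $dZ$ is compatible with all four directions, with $\sigma\equiv\Sigma$ for $H_s,H_u$ and $\sigma\equiv\Sigma+\pi/2$ for $H_t,V_\nu$. Up to a rotation by $\Sigma$, the sides attached to $H_s,H_u,H_t,V_\nu$ have directions $H_s,H_u,V_t,H_\nu$ respectively.

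For the first triple, call \emph{base} the side attached to $H_s$. The slopes of the other two sides relative to the base have the signs of $s-t$ and $-s$. For the second triple, call base the side attached to $V_\nu$. The relative slopes then have the signs of $s$ and $u$. In both cases these signs are opposite, so both angles at the base are acute. At these two vertices $|\sigma_j-\sigma_{j+1}|=\pi/2$, and at the third $\sigma_j=\sigma_{j+1}$. This proves \eqref{eq:gap}.

Finally, exchanging $H$ and $V$ replaces each $B$ by $1/\overline B$, preserves each $\sigma$ and rotates the figure by $\pi/2$.
\end{proof}

\subsection{Gluing of the nodes}
A \emph{network} consists of points $x_j$, $j\in\Z/2n\Z$ with $n\ge3$, joined by the sides $[x_j,x_{j+1}]$ and the diagonals $[x_j,x_{j+n}]$. Each of these $3n$ edges has positive length, has a direction outside $\frac\pi4\Z$, and is assigned a positive width. Edges may cross or overlap. An oriented edge $E$ carries the force $p_E$ given by \eqref{eq:force}, and the reversed edge carries $p_{-E}=-p_E$.

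\begin{theorem}\label{thm:glue}
Assume that a network satisfies:
\begin{itemize}
\item[(A1)] the forces of the three edges leaving each vertex have zero sum;
\item[(A2)] the directions of these three edges form a junction;
\item[(A3)] no two edges have opposite tilts.
\end{itemize}
Then there is a pattern that equals $d$ outside $5n+3X$ bounded convex polygons, where $X\le\binom{3n}2$ is the number of crossings of an arbitrarily small perturbation of the network. On each polygon its value is $dB(\phi)$ for an edge direction $\phi$, or the core value of a junction or of a crossing of two edges. Every edge direction occurs.
\end{theorem}

\begin{proof}
\emph{Step 1: general position.} A \emph{flow} is a function $c$ on oriented edges with $c_{-E}=-c_E$ and zero sum at each vertex. Given a real flow, consider the lines $\ell_E=\{x\ |\ x\times p_E=c_E\}$. By (A1) and (A2), the three lines of a vertex meet in a single point, which depends linearly on $c$. The given network comes from the flow $c^0_E=x\times p_E$, $x\in E$. Every flow close to $c^0$ therefore defines a network with the same directions, widths and forces.

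For each triple of edges, and each parallel pair, fix orientations and a nontrivial relation $\sum\beta_Ep_E=0$. If the corresponding lines have a common point, then $\sum\beta_Ec_E=0$. Suppose this linear form vanishes on all flows. Then $\beta$, extended by zero, is the discrete gradient of a nonconstant function on the vertices. Its support thus contains all edges leaving some nonempty proper set $S$ of vertices. As there are at most three such edges, exactly two are sides, and $S$ is an arc of the cycle. Passing to the complement, we may assume $|S|\le n$. Then $|S|$ diagonals leave $S$, so $S$ is a single vertex.

Consequently, for $c$ close to $c^0$ and outside finitely many hyperplanes, no two lines coincide and only the three lines of a vertex are concurrent. Fix such a $c$. Adding the $X$ crossing points as vertices, we get a connected plane graph $G$ with $2n+X$ vertices and $3n+2X$ edges, on which $p$ is still a flow.

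\emph{Step 2: choice of the nodes.} To each vertex of $G$ we attach a node whose half-strips have the directions and widths of the outgoing edges. At a crossing, use (A3) and Lemma \ref{lem:nodes}(a). At a vertex of degree three, take the node given by (A2). Three pairwise independent vectors satisfy only one linear relation, so by Lemma \ref{lem:balance} the forces of this node are $\varsigma p_E$ for some real $\varsigma\ne0$. Replacing $\zeta(x)$ by $\zeta(\varsigma x)$ makes them equal to $p_E$, and by \eqref{eq:force} a force determines both the orientation and the width.

Let $y_E$ be a point on the midline of the half-strip corresponding to $E$, in the node attached to the origin of $E$. Since $p$ is a flow on a plane graph, there are vectors $b_F$, indexed by the faces, such that $p_E=b_{L(E)}-b_{R(E)}$, where $L(E)$ and $R(E)$ are the faces to the left and right of $E$. In each node we normalize $b$ so that it takes these values between the half-strips. Now add the second identity of Lemma \ref{lem:balance} over all nodes. The terms $b_{R(E)}\times b_{L(E)}$ of $E$ and $-E$ cancel, and we are left with
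\begin{equation}\label{eq:moment}
\sum_{E\text{ oriented}}y_E\times p_E=0 .
\end{equation}

\emph{Step 3: alignment.} We claim that there are vectors $\xi_z$, indexed by the vertices of $G$, such that
\begin{equation}\label{eq:align}
(\xi_z+y_E)\times p_E+(\xi_{z'}+y_{-E})\times p_{-E}=0\quad\text{for every edge $E$ from $z$ to $z'$.}
\end{equation}
The cokernel of this linear system consists of the families $\beta_E=\beta_{-E}$ with $\sum\beta_Ep_E=0$ at each vertex. Such a family takes one value on the three edges of a junction, and is unchanged along a line through a crossing. It is therefore constant, and the only solvability condition is \eqref{eq:moment}.

\emph{Step 4: assembly.} Choose disjoint closed discs centered at the vertices of $G$, each meeting only the incident edges. For $\eta>0$, transport the node of $z$ by $y\mapsto z+\eta(\xi_z+y)$. Since $z'-z$ is parallel to $p_E$, Equation \eqref{eq:align} says that the two half-strips belonging to $E$ have the same midline. They also have the same width and value. For small $\eta$, the cores lie inside the discs, and the resulting strips stay within $O(\eta)$ of the edges of $G$, so they are disjoint outside the discs.

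Define $\zeta$ by the transported nodes in the discs, by these strips between the discs, and by $d$ elsewhere. All jump conditions hold. There is one core for each vertex of $G$ and one trapezoid for each edge.
\end{proof}

\section{Existence of invisible bathymetries in $U_{\Lambda,\kappa}$}\label{sec:existence}

By \eqref{eq:tilt}, a small amplitude requires a network whose edges are all nearly horizontal or nearly vertical. We look for it among networks invariant under a quarter turn.

\subsection{Symmetric networks}
Let $m\ge2$ and let $s_1,\dots,s_m$ and $r_0,\dots,r_{m-1}$ belong to $(-1,1)\setminus\{0\}$. They will be the tilts of the sides and of the diagonals. For these indices put $\delta_j=\arctan s_j$ and $\rho_j=\arctan r_j$. Extend $s_j,r_j$ periodically, and the angles by $\delta_{j+m}=\delta_j+\pi/2$ and $\rho_{j+m}=\rho_j+\pi/2$.

\begin{lemma}\label{lem:sym}
Assume that
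\begin{gather}
s_j(\rho_j-\rho_{j-1})>0,\qquad r_j(\delta_j-\delta_{j+1})>0\qquad(1\le j\le m),\label{eq:signs}\\
\prod_{j=1}^m\frac{\cos(\rho_{j-1}-\delta_j)}{\cos(\rho_j-\delta_j)}=1 .\label{eq:close}
\end{gather}
Then there is a network with $n=2m$ that satisfies (A1). Up to exchanging $H$ and $V$, the directions at its vertices are
\begin{equation}\label{eq:triples}
(V_{s_j},V_{s_{j+1}},H_{r_j})\quad(1\le j<m),\qquad(V_{s_m},V_{r_0},H_{s_1}).
\end{equation}
\end{lemma}

\begin{proof}
For $j=m$, Conditions \eqref{eq:signs} mean $s_m>0>r_0$. Hence $\cos(\rho_m-\delta_m)=\sin(\delta_m-\rho_0)>0$, and all the angles in \eqref{eq:close} lie in $(-\pi/2,\pi/2)$. Define positive numbers by $R_0=1$ and
\[
h_j=R_{j-1}\cos(\rho_{j-1}-\delta_j)=R_j\cos(\rho_j-\delta_j),
\]
and let $x_j=R_j\e{\ii\rho_j}$. By \eqref{eq:close}, $x_{j+m}=\ii x_j$. Moreover,
\[
x_j-x_{j-1}=h_j\big(\tan(\rho_j-\delta_j)-\tan(\rho_{j-1}-\delta_j)\big)\,\ii\e{\ii\delta_j},\qquad x_{j+2m}-x_j=-2x_j,
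\]
which gives \eqref{eq:triples}. Assign the force $p_j=\ii\e{\ii\delta_j}/h_j$ to the side from $x_{j-1}$ to $x_j$, and the force
\[
p_j-p_{j+1}=-\big(\tan(\rho_j-\delta_{j+1})-\tan(\rho_j-\delta_j)\big)\,x_j/R_j^2
\]
to the diagonal leaving $x_j$. This is consistent because $p_{j+2m}=-p_j$, and (A1) holds. By \eqref{eq:signs}, each force is a multiple of its edge vector by a factor that has the sign of the tilt. It is therefore of the form \eqref{eq:force} with a positive width.
\end{proof}

\subsection{Bathymetries with small amplitude}
We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For every $\mu\in(0,1/2)$, every $\kappa>0$ and every disc $D\Subset\Omega$, there is an invisible bathymetry $q\ne0$, supported in $D$ and polygonal with at most $C\mu^{-8}\log^2(1/\mu)$ cells, such that
\[
\|q\|_{L^\infty}\le\mu,\qquad|Dq|(\Omega)\le\kappa .
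\]
For every $k>0$, it satisfies $|\psi_{tot}|=1$ in $\Omega$ and $\psi_{tot}=\psi_0$ outside $D$.
\end{theorem}

\begin{proof}
It suffices to treat small $\mu$. Near the origin, the second equation in \eqref{eq:J} has an analytic solution $u(s,t)=t-s+O((|s|+|t|)^5)$. For small $s,t$ of opposite signs, the number
\[
\nu(s,t):=st\,u(s,t)=st(t-s)\big(1+O((|s|+|t|)^4)\big)
\]
has the sign of $s$, and $(V_s,V_t,H_{\nu(s,t)})$ is a junction by Lemma \ref{lem:nodes}.

Let $\varepsilon>0$ be small, let $M\ge1$ be an integer and put $m=4M+1$. We take
\begin{gather*}
r_0=-5\varepsilon,\qquad s_1=\nu(4\varepsilon,-5\varepsilon),\\
(s_2,\dots,s_m)=(-\varepsilon,2\varepsilon,-3\varepsilon,4\varepsilon)\text{ repeated $M$ times},\\
r_j=\nu(s_j,s_{j+1})\qquad(1\le j<m).
\end{gather*}
Both $s_j$ and $r_j$ are positive for odd $j$ and negative for even $j$, in these ranges of indices. Hence \eqref{eq:signs} holds and all the triples \eqref{eq:triples} are junctions. Whatever the value of $M$, only eleven tilts occur. As $\varepsilon\to0$ they are equivalent to
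\[
-\varepsilon,\ 2\varepsilon,\ -3\varepsilon,\ 4\varepsilon,\ -5\varepsilon,\quad
-6\varepsilon^3,\ 30\varepsilon^3,\ -84\varepsilon^3,\ 20\varepsilon^3,\ 180\varepsilon^3,\quad180\varepsilon^5,
\]
so (A3) holds for small $\varepsilon$.

It remains to satisfy \eqref{eq:close}. Geometrically, the sides zigzag slowly towards the origin along one axis, and the last side jumps far out on the next axis. We balance these two effects. The factors with $j=1,2,3,4,m$ do not depend on $M$, and their product is $A(\varepsilon)\sim1/(9\varepsilon)$. The others form $M-1$ identical blocks of four. Using $\cos(\rho-\delta)=\cos\rho\cos\delta\,(1+\tan\rho\tan\delta)$, the product over one block is
\[
\Theta(\varepsilon)=\prod_{j\text{ in a block}}\frac{1+r_{j-1}s_j}{1+r_js_j},\qquad
\log\Theta(\varepsilon)\sim-(26+72+342+416)\,\varepsilon^4 .
\]
Thus \eqref{eq:close} is equivalent to
\[
M-1=-\frac{\log A(\varepsilon)}{\log\Theta(\varepsilon)} .
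\]
The right-hand side is continuous in $\varepsilon$ and equivalent to $\log(1/\varepsilon)/(856\,\varepsilon^4)$. For small $\mu$, it takes a positive integer value at some $\varepsilon\in[\mu/100,\mu/50]$. This fixes $\varepsilon$ and $M$.

Lemma \ref{lem:sym} and Theorem \ref{thm:glue} now give a pattern with $O(M^2)$ polygons. By \eqref{eq:tilt}, $q=|\zeta|^2-1$ is not zero and
\[
|\log(1+q)|\le4\log\frac{1+5\varepsilon}{1-5\varepsilon},
\]
whence $\|q\|_{L^\infty}\le\mu$. Translating and shrinking the pattern brings it into $D$ and makes $|Dq|(\Omega)$ as small as we wish. Theorem \ref{thm:equiv} concludes the proof.
\end{proof}

\begin{rem}
Together with Remark \ref{rem:sign}, this shows that $U_{\Lambda,\kappa}$ contains a nonzero invisible bathymetry if and only if $\alpha<1$, $\Lambda>0$ and $\kappa>0$.
\end{rem}

\subsection{Lower bound on the number of cells}
Polynomial growth of the number of cells cannot be avoided, whatever their shapes and sizes.

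\begin{theorem}\label{thm:lower}
If $q\ne0$ is invisible and polygonal with $N$ cells, then
\[
\Big\|\frac q{2+q}\Big\|_{L^\infty}\ge\frac1{4N}.
\]
\end{theorem}

\begin{proof}
Denote the left-hand side by $\mu$, and normalize $b=b_1+\ii b_2$ to vanish outside $\Omega$. By the orthonormality noted after \eqref{eq:Phi}, $a(\partial_j\theta)^2+a^{-1}(\partial_jv)^2=1$, so
\[
\pm a^{1/2}\partial_j\theta+a^{-1/2}\partial_jv\le\sqrt2 .
\]
Insert $\sqrt2\,\theta=\Phi_1-\Phi_2$ and $\sqrt2\,v=\Phi_1+\Phi_2$, with the upper sign for $j=1$ and the lower sign for $j=2$. This gives
\[
\partial_1b_1\le\mu|\partial_1b_2|,\qquad\partial_2b_2\le\mu|\partial_2b_1| .
\]
By \eqref{eq:const} applied to $P=\nabla\theta$, on almost every horizontal line $b$ is affine on each of at most $2N-1$ segments and zero elsewhere. On such a line,
\[
\sup|b_1|\le\int(\partial_1b_1)_+\le\mu\int|\partial_1b_2|\le4N\mu\,\|b_2\|_{L^\infty}.
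\]
Vertical lines likewise give $\|b_2\|_{L^\infty}\le4N\mu\|b_1\|_{L^\infty}$. If $4N\mu<1$, then $b=0$, so $\nabla\theta=d$ and $q=0$.
\end{proof}

We do not know the optimal exponent between Theorems \ref{thm:main} and \ref{thm:lower}.

\section{Flatness of invisible bathymetries without jumps}\label{sec:rigid}

In this section we prove that no nonzero invisible bathymetry is smoother, in an $L^3$ sense, than those constructed above. Let $f_{x,r}$ be the mean of $f$ on the disc $D_r(x)$, and set
\[
\osc_f(x,r)=\Big(\frac1{\pi r^2}\int_{D_r(x)}|f-f_{x,r}|^3\Big)^{1/3},\qquad
\mathcal M_f(r)=\int_{\R^2}\osc_f(x,r)^3\,dx .
\]
By Jensen's inequality,
\begin{equation}\label{eq:besov}
\mathcal M_f(r)\le\sup_{|h|\le2r}\|f(\cdot+h)-f\|_{L^3}^3 .
\end{equation}
In particular $\mathcal M_q(r)=O(r)$ for every bathymetry of bounded variation. We rely on the geometric rigidity estimate of \cite{FJM}, in the $L^p$ version found in \cite{CS,CDM}.

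\begin{theorem}[\cite{FJM,CS,CDM}]\label{thm:FJM}
There is a constant $C$ such that, for every disc $D$ and every $u\in W^{1,3}(D;\R^2)$, some $R\in SO(2)$ satisfies
\[
\|Du-R\|_{L^3(D)}\le C\|\operatorname{dist}(Du,SO(2))\|_{L^3(D)} .
\]
\end{theorem}

\begin{theorem}\label{thm:rigid}
If $q$ is invisible and $\liminf_{r\to0}\mathcal M_q(r)/r=0$, then $q=0$.
\end{theorem}

\begin{proof}
Let $P=\nabla\theta$. Constants may depend on $\Omega$ and on the bounds of $a$. On $D_r(x)$, the gradient of $u=(a_{x,r}^{1/2}\theta,\,a_{x,r}^{-1/2}v)$ is within $C|a-a_{x,r}|$ of $SO(2)$. Theorem \ref{thm:FJM} gives
\begin{equation}\label{eq:transfer}
\osc_P(x,r)\le C\osc_q(x,r).
\end{equation}

Choose $L\in C_c^\infty(\R^2)$ equal to $\log|\cdot|$ near a closed annulus containing the range of $P$. Then $\nabla L(P)=aP$ is divergence-free. We consider the energy-momentum tensor
\[
T(P)=P\otimes\nabla L(P)-L(P)\,I .
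\]
Let a subscript $r$ denote convolution with a standard mollifier supported in $D_r(0)$, and put $Q^r=\nabla L(P_r)-(\nabla L(P))_r$. A Taylor expansion of $\nabla L$ at $P_r(x)$, whose linear term has zero average, and \eqref{eq:transfer} yield
\[
|Q^r(x)|\le C\osc_q(x,r)^2,\qquad|\nabla P_r(x)|\le Cr^{-1}\osc_q(x,r).
\]
Since $P_r$ is a smooth gradient,
\[
\sum_j\partial_j\big(T_{ij}(P_r)\big)=(P_r)_i\Div\big(\nabla L(P_r)\big)=(P_r)_i\Div Q^r .
\]
For $r\le1$, the fields $T(P_r)-T(d)$ and $Q^r$ are supported in a fixed bounded set. Multiplying by $x_l$ and integrating by parts, we obtain
\[
\Big|\int\big(T_{il}(P_r)-T_{il}(d)\big)\Big|=\Big|\int Q^r\cdot\nabla\big(x_l(P_r)_i\big)\Big|
\le C\Big(\mathcal M_q(r)^{2/3}+\frac{\mathcal M_q(r)}r\Big).
\]
The right-hand side tends to zero along a sequence. With $e=P/|P|$, it follows that
\[
\int_\Omega\big(e\otimes e-d\otimes d-\log|P|\,I\big)=0 .
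\]
The trace gives $\int_\Omega\log|P|=0$. Applying the matrix to the vector $\ii d$, which is orthogonal to $d$, then gives $\int_\Omega(e\cdot\ii d)^2=0$. So $\theta$ is constant on lines orthogonal to $d$. Hence $\theta=x\cdot d$ and $a=1$.
\end{proof}

\begin{corollary}\label{cor:rigid}
An invisible bathymetry $q$ vanishes in each of the following cases:
\begin{itemize}
\item[(a)] $q\in BV(\Omega)$ and its jump set has zero length;
\item[(b)] $q\in H^{1/2}(\R^2)$;
\item[(c)] $q$ is H\"older continuous with exponent larger than $1/3$.
\end{itemize}
\end{corollary}

\begin{proof}
We check that $\mathcal M_q(r)=o(r)$. Case (c) follows from \eqref{eq:besov}. So does (b), because $q$ is bounded and $\|q(\cdot+h)-q\|_{L^2}^2=o(|h|)$ by Plancherel's theorem and dominated convergence.

For (a), let $\omega(x,r)$ be defined like $\osc_q(x,r)$, with the exponent $2$ in place of $3$. Boundedness and the Sobolev--Poincar\'e inequality give
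\[
\osc_q(x,r)^3\le C\omega(x,r)^2\le Cr^{-1}\omega(x,r)\,|Dq|(D_r(x)).
\]
Since $\omega(x,r)\le2\omega(z,2r)$ for $z\in D_r(x)$, Fubini's theorem yields
\[
\mathcal M_q(r)\le Cr\int\omega(z,2r)\,d|Dq|(z).
\]
When the jump set has zero length, $q$ has an approximate limit at $|Dq|$-almost every point \cite[Lemma 3.76, Theorem 3.78]{AFP}. The last integral thus tends to zero by dominated convergence.
\end{proof}

\begin{rem}
Polygonal bathymetries satisfy $\mathcal M_q(r)=O(r)$ and belong to $H^s$ for all $s<1/2$. By Theorem \ref{thm:main}, the assumption of Theorem \ref{thm:rigid} and the exponent in (b) are therefore optimal, even for small amplitudes. We do not know whether the exponent in (c) is optimal.
\end{rem}

\section{Examples}\label{sec:examples}

\subsection{Example 1: an invisible octagon}
At large amplitude a small network is enough. The following example respects the constraint $q\ge-0.9$ used in the computations of \cite{CRS}.

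\begin{theorem}
There is a nonzero invisible bathymetry, polygonal with $38$ cells, such that $1/10<1+q<10$.
\end{theorem}

\begin{proof}
We use Lemma \ref{lem:sym} with $m=2$, $s_1=\tau$ and $r_1=s_2u\tau$. We require \eqref{eq:J} for the quadruples $(s_2,r_0,t,\tau)$ and $(s_2,u,\tau,r_1)$, together with \eqref{eq:close}. The equations for the unknowns $s_2,r_0,t,u$ are
\begin{align*}
\tau&=s_2r_0t,\\
(s_2+r_0)(1-s_2r_0t^2)&=t(1-s_2^2r_0^2),\\
(s_2+u)(1-s_2u\tau^2)&=\tau(1-s_2^2u^2),\\
(1+r_0\tau)(1+r_1s_2)&=(1+r_1\tau)(s_2-r_0).
\end{align*}
For $\tau=0$, they are solved by $(s_2,r_0,t,u)=(\frac12,-\frac12,0,-\frac12)$. Differentiating with respect to $\tau$ at this point gives the invertible system
\[
\dot t=-4,\qquad\dot s_2+\dot r_0=\tfrac{15}{16}\dot t,\qquad\dot s_2+\dot u=\tfrac{15}{16},\qquad\dot s_2-\dot r_0=-\tfrac58 .
\]
The implicit function theorem provides a solution for small $\tau>0$, and up to $O(\tau^2)$,
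\[
s_1=\tau,\qquad r_1=-\tfrac14\tau,\qquad s_2=\tfrac12-\tfrac{35}{16}\tau,\qquad r_0=-\tfrac12-\tfrac{25}{16}\tau .
\]
Hence \eqref{eq:signs} and (A3) hold. Since $s_2r_0<0$ and $s_2(s_2-\tau)>0$, Lemma \ref{lem:nodes} gives (A2).

As $\tau\to0$, the network tends, up to scale, to the strictly convex octagon of Figure \ref{fig:oct}. Only the four diagonals cross, so Theorem \ref{thm:glue} applies with $n=4$ and $X=6$, and gives $38$ cells. By \eqref{eq:tilt}, the depths tend to $1$ on the triangular cores, and to $1/9$, $1$ or $9$ on the strips and their crossings.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.9]
\draw (2,-1)--(2,0) (1,2)--(0,2) (-2,1)--(-2,0) (-1,-2)--(0,-2) (2,0)--(-2,0) (0,2)--(0,-2);
\draw[line width=1.8pt] (0,2)--(-2,1) (0,-2)--(2,-1) (1,2)--(-1,-2);
\draw[line width=1.8pt,dashed] (2,0)--(1,2) (-2,0)--(-1,-2) (2,-1)--(-2,1);
\draw[->] (-3.6,2.2)--(-2.8,1.4) node[midway,above right]{$d$};
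\end{tikzpicture}
\caption{The limit network, with vertices $\ii^j(2-\ii)$ and $2\ii^j$. The relative depth is close to $9$ along thick solid edges, to $1/9$ along dashed edges and to $1$ along thin edges. In the bathymetry, the diagonals are shifted so that they cross two at a time.}\label{fig:oct}
\end{figure}

\subsection{Example 2: reconstruction of a flat bottom}
Take data generated by the flat bottom and observed on $\Omega_0\subset\Omega$, and consider the costs
\[
J_1(q)=\int_{\Omega_0}|\psi_{tot}-\psi_0|^2,\qquad J_2(q)=\int_\Omega\big(|\psi_{tot}|-1\big)^2 .
\]
Up to a factor, the first is the one in \cite[Section 6.3]{CRS}. The second uses the wave height on the whole domain. By Theorem \ref{thm:equiv} and Corollary \ref{cor:rigid}, at any single frequency, $q=0$ is the only zero of $J_2$ among bathymetries of bounded variation without jumps. If $D$ does not meet $\Omega_0$, the bathymetries of Theorem \ref{thm:main} are zeros of both costs at all frequencies. These are thin networks, but there are also spurious minimizers that are far from flat on almost all of $D$.

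\begin{corollary}
Let $D\Subset\Omega$ be a disc and $K,\eta>0$. There is an invisible polygonal bathymetry supported in $D$ such that $|\log(1+q)|\le K+\eta$ everywhere, and $|\log(1+q)|\ge K$ on $D$ except on a set of area at most $\eta$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:main} gives a pattern $\zeta_0$, equal to $d$ outside the unit disc, such that $\log|\zeta_0|^2$ is bounded by $\eta$ and takes some value $\ell\ne0$ on a set of positive area. If a pattern equals a constant $dZ$ on a disc of center $x_0$ and radius $r|Z|$, replacing it there by $Z\zeta_0((x-x_0)/(rZ))$ gives another pattern.

Start from $\zeta=d$. At each round, consider the regions of the current partition of $D$ on which $|\log a|<K$. Cover half of each by finitely many disjoint discs, and make the replacement in these discs. This changes $\log a$ by at most $\eta$, and adds exactly $\ell$ on at least a fixed fraction $c>0$ of each region. If $j>2K/|\ell|$ is an integer, $j$ rounds therefore multiply the area of $D\cap\{|\log a|<K\}$ by at most $1-c^j$. After finitely many rounds this area is at most $\eta$.
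\end{proof}

\end{document}
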